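\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\simi}{sim}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mat}[1]{\mathbf{#1}}

\title{SORBET: Vector Set Search at Single-Vector Speed,\\ up to a Sharp Set-Size Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
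\maketitle

\begin{abstract}
In \emph{vector set search}, we index $N$ sets of $m$ vectors and must find the set that scores highest against a query set. The query times proved for DESSERT and for its successor MUVERA are linear in $N$. We introduce SORBET (\textbf{S}et-\textbf{O}f-vectors \textbf{R}etrieval \textbf{B}y \textbf{E}numerating \textbf{T}angents), which reduces the problem to a number of single-vector searches that depends on neither $N$ nor the query size. For additive error $\eps$ and any $\rho>1-\eps^2$, it uses space $2^{O(m)}N^{1+o(1)}$ and, after hashing $O(\log N)$ query vectors, answers in time $2^{O(m\log m)}N^{\rho+o(1)}$. For $m=o(\log N/\log\log N)$ this is near-linear space and polynomially sublinear time, with no assumption on the data. We also show that this range is the right one. Under the Strong Exponential Time Hypothesis, if $m=\omega(\log N/\log\log N)$, then no index built in polynomial time has query time $N^{1-\Omega(1)}$, even when the best set leads by an absolute constant.
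\end{abstract}

\section{Introduction}

Late-interaction retrieval models such as ColBERT~\cite{colbert} describe a passage by one embedding per token. An index for such a model must search over sets of vectors, and its queries are sets as well. Engels, Coleman, Lakshman and Shrivastava~\cite{dessert} formalized this task and analyzed a hashing algorithm for it, DESSERT. Dhulipala et al.~\cite{muvera} later removed a sparsity assumption from that analysis, at the price of a larger index.

Both guarantees involve looking at every set in the collection. For single vectors, in contrast, locality-sensitive hashing (LSH) has long given query time $N^\rho$ with $\rho<1$~\cite{im}. We ask when the same is possible for sets. For queries of unrestricted size, the answer changes at $m=\Theta(\log N/\log\log N)$. Below this size we obtain the exponents of single-vector search. Above it, a scan is essentially optimal under a standard hypothesis.

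\subsection{Problem Statement}

We are given sets $S_1,\dots,S_N$, each a list $(x_1,\dots,x_m)$ of vectors in $\R^d$. A query is a list $Q=(q_1,\dots,q_{m_q})$ with weights $w_j\in[0,1]$. Write $\mat s(q,S)=(\simi(q,x_1),\dots,\simi(q,x_m))$. As in~\cite{dessert}, an inner aggregation $\sigma:\R^m\to\R$ and a linear outer aggregation define the score
\[
F(Q,S)=\frac1{m_q}\sum_{j=1}^{m_q}w_j\,\sigma(\mat s(q_j,S)).
\]
When $\sigma=\max$ we write $M(Q,S)$; this is the MaxSim or Chamfer score. We assume that $\simi(q,x)$ is the collision probability of an LSH family whose functions take time $O(d)$ to evaluate. We also allow $\simi(q,x)=(1+\ip qx)/2$ on unit vectors, which covers cosine similarity.

\begin{definition}\label{def:problem}
An index solves \emph{$\eps$-search} if, for each fixed query $Q$, with probability at least $1-\delta$ it returns a set $\hat S$ with $F(Q,\hat S)\ge\max_iF(Q,S_i)-\eps$.
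\end{definition}

If the best set $S^\star$ leads all others by more than $\eps$, then $\eps$-search returns $S^\star$ itself. The main theorem of~\cite{dessert} assumes a lead of this kind. It takes $\sigma$ to be \emph{$(\alpha,\beta)$-maximal}, meaning $\beta\max\mat s\le\sigma(\mat s)\le\alpha\max\mat s$ with $0<\beta\le1\le\alpha$, and requires
\begin{equation}\label{eq:gap}
\Delta=\tfrac13\Big(\beta M(Q,S^\star)-\alpha\max_{S_i\ne S^\star}M(Q,S_i)\Big)>0 .
\end{equation}
If $\Delta$ is constant and all hash buckets have bounded size, DESSERT finds $S^\star$ in time $O(m_q(d+N)\log(Nm_qm/\delta))$.

\subsection{Why not make a single near-neighbor query?}

One could encode every set and every query as one unit vector and use an inner product index. However, the speed of that index depends on the margin between good and bad sets, and a single encoding loses margin as $m$ grows. The queries $\{e_1\},\dots,\{e_m\}$ are shattered by the subsets of $\{e_1,\dots,e_m\}$, and $m$ unit vectors can be shattered only with margin $O(1/\sqrt m)$.

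If we knew which position of $S^\star$ each query vector matches, the score would be linear in the set, and no margin need be lost. There are $m^{m_q}$ matchings, far too many to try. We observe that a nearly optimal matching is determined by a sketch of $S^\star$ with only $O(m\log m)$ bits. Such a short sketch cannot rank $N$ sets reliably, and we do not store it. Instead, we try every possible sketch at query time. A wrong guess does no harm, because a matching can only underestimate a score.

\paragraph{Contributions:}
\begin{enumerate}
\item We reduce $\eps$-search to $2^{O(m\log m)}$ single-vector searches, with an arbitrarily small loss in accuracy (Theorem~\ref{thm:correct}). The reduction handles any query size and any convex, monotone, Lipschitz $\sigma$. It needs neither bounded buckets nor the slack between $\alpha$ and $\beta$ in~\eqref{eq:gap}.
\item When $\min(m,m_q)\log m=o(\log N)$, we solve the problem in DESSERT's main theorem in space $N^{1+o(1)}$ and time $O(d\log^2N)+N^\rho$, for any $\rho>1-9\Delta^2$ (Corollary~\ref{cor:dessert}).
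\item We prove a conditional lower bound (Theorem~\ref{thm:lower}). It shows that the factor $2^{O(m\log m)}$ cannot be replaced by $2^{o(m\log m)}$. It matches our range of set sizes when $m_q\ge\log N$ and when $m_q\le m^{1-\Omega(1)}$.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Guarantees for constant $\eps$ and $\delta$. Here $\tilde O$ hides logarithmic factors, and $\rho$ is any constant above $1-\eps^2$. The last two rows allow any query size.}
\smallskip
\begin{tabular}{llll}
\toprule
& Condition & Space & Query time\\
\midrule
DESSERT~\cite{dessert} & gap, bounded buckets & $\tilde O(Nm)$ & $\tilde O(m_q(d+N))$\\
MUVERA~\cite{muvera} & none & $\tilde O(N)(m+m_q)^{O(1/\eps^2)}$ & $\tilde O(m_q(d+N))$\\
Theorem~\ref{thm:runtime} & $m=o(\log N/\log\log N)$ & $N^{1+o(1)}$ & $\tilde O(d)+N^{\rho}$\\
Theorem~\ref{thm:lower} & $m=\omega(\log N/\log\log N)$ & polynomial build time & not $N^{1-\Omega(1)}$ (SETH)\\
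\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Near-Neighbor Search:} We use the time-space tradeoff of Andoni, Laarhoven, Razenshteyn and Waingarten~\cite{alrw} as a black box. Earlier indexes for composite objects treat Hausdorff distance~\cite{fci} and product metrics~\cite{product}. Storing all small subsets of each set, as we do for short queries in Corollary~\ref{cor:small}, is a standard device.

\paragraph{Vector Set Search:} To our knowledge, the best published worst-case guarantee is that of MUVERA~\cite[Theorem 2.2]{muvera}. The dimension of its single-vector encodings is close to optimal~\cite{jay,jlmw}. Recent systems use learned reductions~\cite{lemur}, clustering~\cite{mvivf}, graphs~\cite{reach} and bandit sampling~\cite{colbandit}. We know of no worst-case bound for them that is sublinear in $N$ on arbitrary high-dimensional data.

\paragraph{Enumerating Sketches:} Ostrovsky and Rabani~\cite{or} approximate $k$-clustering by trying all placements of the centers in a low-dimensional sketch space and reading off the induced assignments. We apply this idea to an unknown member of a database. The exponent $m\log m$ agrees with known bounds on the complexity of maxima of $m$ linear functions~\cite{ak}. Our one-bit estimator is the standard one from compressed sensing~\cite{pv}.

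\paragraph{Hardness of Search:} Our lower bound starts from Rubinstein's reduction~\cite{rub}, which builds on~\cite{arw}. With one basis vector per set element, that reduction already gives hardness for $m=\omega(\log N)$. To reach the threshold we pack about $\log m$ elements into each vector. Packings of this kind are known for unions of concepts and of halfspaces~\cite{ea,cmk}, but we need a constant margin. We get it from point-line incidences over algebraic geometry codes. This is a function-field counterpart of the constant-cost incidence protocol that Goh and Hatami~\cite{gh} obtain from number fields.

\section{Algorithm}\label{sec:alg}

SORBET replaces the convex score by a family of tangent planes and maximizes each plane with a single-vector index. It has two accuracy parameters, $\eps_0,\eta\in(0,1)$. Table~\ref{tab:notation} gives the remaining parameters.

We assume the following primitive. A \emph{$(\tau,\eps_0)$-index} stores $N$ unit vectors. Given a unit query whose inner product with some stored vector is at least $\tau$, it returns, with probability at least $2/3$, a stored vector with inner product at least $\tau-\eps_0$.

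We first map all vectors to the unit sphere of $\R^L$. Draw LSH functions $f_1,\dots,f_L$ and, for each $t$, a pairwise independent uniform sign function $\xi_t$ on the range of $f_t$. Set $\bar x=L^{-1/2}(\xi_t(f_t(x)))_{t\le L}$. For cosine similarity, $\bar x$ is instead a normalized Gaussian projection of $(x,1)$. At query time we sample $k$ query vectors uniformly with replacement and renumber them, with their weights, as $1,\dots,k$. The proxy score is
\[
G(S)=\frac1k\sum_{j=1}^kw_j\,\sigma(\bar{\mat s}_j(S)),\qquad \bar{\mat s}_j(S)=\big(\ip{\bar q_j}{\bar x_a}\big)_{a\le m}.
\]

Next we draw standard Gaussian vectors $g_1,\dots,g_r\in\R^L$. A \emph{guess} is a matrix $y\in\{\pm1\}^{m\times r}$, which stands for the signs of $\ip{g_t}{\bar x_a}$ for the best set. A guess determines estimated similarities, subgradients and directions:
\begin{equation}\label{eq:guess}
\hat s_{ja}=\frac{\sqrt{\pi/2}}{r}\sum_{t=1}^ry_{at}\ip{g_t}{\bar q_j},\qquad
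\lambda_j\in\partial\sigma(\hat{\mat s}_j),\qquad
u_a=\frac1k\sum_{j=1}^kw_j\lambda_{ja}\,\bar q_j .
\end{equation}
For $\sigma=\max$, we may take $\lambda_j$ to be the indicator of a position that appears to match $q_j$ best. The \emph{tangent} of the guess is
\begin{equation}\label{eq:tangent}
\Lambda_y(S)=\frac1k\sum_{j=1}^kw_j\Big(\sigma(\hat{\mat s}_j)+\ip{\lambda_j}{\bar{\mat s}_j(S)-\hat{\mat s}_j}\Big)=c_y+\sum_{a=1}^m\ip{u_a}{\bar x_a},
\end{equation}
where $c_y$ does not depend on $S$.

Simply concatenating the $\bar x_a$ could lose a factor $\sqrt m$ in margin, since a query may use only a few positions. We therefore index several weightings. An \emph{allocation} is a vector $\mat n$ of $m$ positive integers with sum $T+m$. It defines the unit vector
\[
X_{\mat n}(S)=\Big(\sqrt{\tfrac{n_1}{T+m}}\,\bar x_1,\ \dots,\ \sqrt{\tfrac{n_m}{T+m}}\,\bar x_m,\ 0\Big)\in\R^{mL+1}.
\]
Lemma~\ref{lem:alloc} turns each tangent into one query against one allocation. Algorithms~\ref{alg:build} and~\ref{alg:query} give the full procedure.

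\begin{table}[t]
\centering
\caption{Parameters of SORBET.}\label{tab:notation}
\smallskip
\begin{tabular}{cll}
\toprule
Symbol & Value & Role\\
\midrule
$k$ & $\lceil\eta^{-2}\ln(8N/\delta)\rceil$ & sampled query vectors\\
$L$ & $\Theta(\eta^{-2}\log(8Nmk/\delta))$ & hashes per stored vector\\
$r$ & $\lceil1600\pi\,\eta^{-2}\ln(2m)\rceil$ & guessed bits per vector\\
$T$ & $\lceil m/\eta\rceil$ & resolution of allocations\\
$\mathcal T$ & $\{\eps_0,\eps_0+\eta,\eps_0+2\eta,\dots\}\cap(0,1)$ & thresholds\\
$R$ & $\lceil\log_2(2/\delta)\rceil$ & repetitions\\
\bottomrule
\end{tabular}
\end{table}

\begin{algorithm}[t]
\caption{Building a SORBET Index}\label{alg:build}
\begin{algorithmic}[1]
\STATE Draw the map $x\mapsto\bar x$ and store $\bar x$ for every vector in the collection
\FOR{each repetition $e\le R$, allocation $\mat n$ and threshold $\tau\in\mathcal T$}
\STATE Build an independent $(\tau,\eps_0)$-index $\mathcal I[e,\mat n,\tau]$ on $X_{\mat n}(S_1),\dots,X_{\mat n}(S_N)$
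\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Querying a SORBET Index}\label{alg:query}
\begin{algorithmic}[1]
\STATE Sample $k$ query vectors, compute $\bar q_1,\dots,\bar q_k$, and set $\mathcal C=\{S_1\}$
\FOR{$e=1$ to $R$}
\STATE Draw fresh Gaussian vectors $g_1,\dots,g_r$
\FOR{each $y\in\{\pm1\}^{m\times r}$}
\STATE Compute $u_1,\dots,u_m$ by~\eqref{eq:guess}, and then $(\mat n,V)$ by Lemma~\ref{lem:alloc}
\STATE For each $\tau\in\mathcal T$, query $\mathcal I[e,\mat n,\tau]$ with $V$ and add any returned set to $\mathcal C$
\ENDFOR
\ENDFOR
\STATE Return the set in $\mathcal C$ with the largest $G$
\end{algorithmic}
\end{algorithm}

\section{Theory}

We first show that some tangent is nearly tight at the best set, and deduce correctness. We then bound the cost and state the lower bound. Proofs are in Appendix~\ref{app:proofs}, and the two published tools that they use are stated in Appendix~\ref{app:tools}.

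\paragraph{Notation:} The algorithm has unit-cost arithmetic and random access to $Q$. Space bounds exclude the input and the $L$ hash functions. For $\sigma=\max$, sets with fewer than $m$ vectors can be padded by repetition.

\subsection{Inner Aggregation}

\begin{definition}
A function $\sigma:\R^m\to\R$ is \emph{admissible} if it is convex, nondecreasing in each coordinate and $1$-Lipschitz in $\ell_\infty$, if $\sigma(0)=0$, and if its value and a subgradient can be computed in time $\poly(m)$.
\end{definition}

Examples are the maximum, the mean, the mean of the $t$ largest entries, and the soft maximum $t^{-1}\ln(\frac1m\sum_ae^{ts_a})$ for $t>0$. The mean is only $(1,1/m)$-maximal, so for it~\eqref{eq:gap} asks $S^\star$ to win by a factor of $m$ in MaxSim. We will need only an additive lead in the true score.

\begin{lemma}\label{lem:tangent}
Let $\sigma$ be admissible, and fix the map $x\mapsto\bar x$ and the query sample.
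\begin{enumerate}
\item[(i)] For every guess $y$, we have $\lambda_{ja}\ge0$, $\sum_a\lambda_{ja}\le1$ and $\sum_a\|u_a\|\le1$. Moreover, $\Lambda_y(S)\le G(S)$ for every $S$.
\item[(ii)] For each fixed $S$, with probability at least $9/10$ over $g_1,\dots,g_r$, some guess $y$ has $\Lambda_y(S)\ge G(S)-\eta$.
\end{enumerate}
\end{lemma}

Part (i) holds for all sets at once. Part (ii) is needed for only one set, and only on average over the query. This is why $r$ depends on neither $N$ nor $m_q$.

\subsection{Outer Aggregation}

\begin{lemma}\label{lem:proxy}
Let $\sigma$ be admissible. With probability at least $1-\delta/2$, we have $|G(S_i)-F(Q,S_i)|\le2\eta$ for all $i$, and $\ip{\bar q_j}{\bar x}\ge-\eta$ for all $j\le k$ and all vectors $x$ in the collection.
\end{lemma}

\begin{lemma}\label{lem:alloc}
There are at most $(6+3/\eta)^m$ allocations. Given $u_1,\dots,u_m\in\R^L$ with $\sum_a\|u_a\|\le1$, we can compute in time $O(mL)$ an allocation $\mat n$ and a unit vector $V$ such that, for all $S$,
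\[
\sum_a\ip{u_a}{\bar x_a}=(1+\eta)\ip{V}{X_{\mat n}(S)}.
\]
\end{lemma}

\begin{theorem}\label{thm:correct}
For admissible $\sigma$, SORBET solves $(\eps_0+8\eta)$-search. It builds at most $R|\mathcal T|(6+3/\eta)^m$ single-vector indexes on $N$ points each. A query makes $R|\mathcal T|\,2^{mr}$ calls to them, where $mr=O(\eta^{-2}m\log(2m))$.
\end{theorem}

\subsection{Runtime Analysis}

Any single-vector index can be used in Theorem~\ref{thm:correct}. With the one from~\cite{alrw} we obtain our main result. In this subsection the bounds are for constant $\delta$; in general they are multiplied by $\poly(\log(2/\delta))$.

\begin{theorem}\label{thm:runtime}
Fix $\eps\in(0,1)$ and $\rho_q,\rho_u\ge0$ with
\[
\sqrt{\rho_q}+\eps\sqrt{\rho_u}>\sqrt{1-\eps^2}.
\]
For every admissible $\sigma$ and all $m$ and $m_q$, SORBET solves $\eps$-search with build time $2^{O(m)}\poly(N,d)$, space $2^{O(m)}N^{1+\rho_u+o(1)}$ and query time
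\[
O(d\log^2(Nm))+2^{O(m\log(2m))}N^{\rho_q+o(1)}.
\]
The hidden constants depend only on $\eps$, $\rho_q$, $\rho_u$ and the cost of evaluating $\sigma$.
\end{theorem}

\begin{corollary}\label{cor:small}
Suppose that $m\log m=o(\log N)$, or that $\sigma=\max$ and queries have at most $m_q$ vectors with $m_q\log m=o(\log N)$. Then $\eps$-search can be solved in space $N^{1+\rho_u+o(1)}$ and query time $O(d\log^2N)+N^{\rho_q+o(1)}$, for all $\rho_q,\rho_u$ as in Theorem~\ref{thm:runtime}.
\end{corollary}

At one end of the tradeoff, the space is $N^{1+o(1)}$ and $\rho_q$ is any constant above $1-\eps^2$. At the other, the search after hashing takes time $N^{o(1)}$ and the space exponent is any constant above $1/\eps^2$. The next statement returns to the setting of~\cite{dessert}, where $\sigma$ need not be convex.

\begin{corollary}\label{cor:dessert}
Fix $\Delta_0\in(0,1/3]$ and $\rho>1-9\Delta_0^2$. Let $\sigma$ be $(\alpha,\beta)$-maximal and let $\min(m,m_q)\log m=o(\log N)$. There is an index of size $N^{1+o(1)}$ that, for each query with $\Delta\ge\Delta_0$ in~\eqref{eq:gap}, returns $S^\star$ with probability at least $1-\delta$ in time $O(d\log^2N+N^{\rho})$.
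\end{corollary}

\subsection{Lower Bound}

The \emph{Orthogonal Vectors Hypothesis} (OVH) states that for every $\gamma>0$ there is a $c$ with the following property. No bounded-error algorithm decides in time $O(n^{2-\gamma})$ whether two lists of $n$ vectors in $\{0,1\}^{c\log n}$ contain an orthogonal pair, one from each list. OVH follows from the randomized Strong Exponential Time Hypothesis (SETH)~\cite{williams}.

We use two lemmas. The first restates Rubinstein's protocol~\cite[Theorem 3.1]{rub}; we include a proof because we need a specific length and a unique witness. A \emph{box} is a product $B_1\times\dots\times B_\ell\subseteq\Sigma^\ell$. A word $z$ is \emph{far} from the box if $z_i\notin B_i$ for at least $\ell/2$ positions $i$.

\begin{lemma}\label{lem:boxes}
Fix $c\ge1$ and $\theta>0$. For all large $n$ there are $\ell=\Theta(\log n)$ and an alphabet $\Sigma$ of size $O(1)$ with the following property. Each $\mat a\in\{0,1\}^{c\log n}$ has a list of at most $n^\theta$ boxes, and each $\mat b\in\{0,1\}^{c\log n}$ has a word in $\Sigma^\ell$. Each box and word is computable in time $\poly(\log n)$. If $\mat a\cdot\mat b=0$, the word of $\mat b$ lies in one box of $\mat a$ and is far from the others. Otherwise it is far from all of them.
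\end{lemma}

The second lemma represents a subset of $[U]$ by $O(U/\log U)$ vectors, with a margin that does not depend on $U$.

\begin{lemma}\label{lem:pack}
Fix $\zeta\in(0,1)$. For all large $U$ there are integers $\ell'$ and $d\le U$, a random map $\psi:[U]\to\{0,1\}^d$, and a randomized procedure that turns $\psi$ and any $W\subseteq[U]$ into a nonempty set $S(W)\subseteq\{0,1\}^d$ of size $O(U/\log U)$. Both take time $\poly(U)$. Each $\psi(u)$ has $\ell'$ ones and each $x\in S(W)$ has $121\ell'$ ones. For every fixed $W$:
\begin{enumerate}
\item[(i)] if $u\notin W$, then always $\max_{x\in S(W)}\ip{\psi(u)}x\le\ell'/2$;
\item[(ii)] if $u\in W$, then $\max_{x\in S(W)}\ip{\psi(u)}x=\ell'$ with probability at least $1-\zeta$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lower}
Assume OVH. Let $\simi$ be cosine, angular (SimHash~\cite{charikar}) or Jaccard similarity on $0/1$ vectors, let $\sigma=\max$, and let all weights be $1$. There is an absolute constant $\eps_\star>0$, equal to $1/176$ for cosine similarity, such that the following holds for every $\gamma>0$. Consider indexes that return $S^\star$ with probability at least $2/3$ whenever it leads all other sets by $\eps_\star$.
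\begin{enumerate}
\item[(a)] Let $m=m(N)\le N^{O(1)}$, let $m_q=m_q(N)$ be computable in time $O(N)$, and suppose that
\begin{equation}\label{eq:hard}
m_q\log\Big(1+\frac{m\log m}{m_q}\Big)=\omega(\log N).
\end{equation}
No such index for sets of at most $m$ vectors and queries of at most $m_q$ vectors has build time $\poly(N,d)$ and query time $N^{1-\gamma}\poly(d,|Q|)$.
\item[(b)] No such index for general $m$ has build time $2^{o(m\log m)}\poly(N,d)$ and query time $2^{o(m\log m)}N^{1-\gamma}\poly(d,|Q|)$.
\end{enumerate}
\end{theorem}

If $m_q\ge\log N$, then~\eqref{eq:hard} holds as soon as $m\log m=\omega(\log N)$, that is, $m=\omega(\log N/\log\log N)$. If $m_q\le m^{1-\Omega(1)}$, it is equivalent to $m_q\log m=\omega(\log N)$. These two conditions are the counterparts of the two cases in Corollary~\ref{cor:small}. The hard instances satisfy~\eqref{eq:gap} with $\alpha=\beta=1$ and $\Delta\ge\eps_\star/3$.

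\section{Discussion}

For single vectors, every constant gap allows a polynomial speedup over a scan, and hardness appears only as the gap tends to zero~\cite{rub}. For sets, one fixed gap is already hard once the sets are large enough. Our two bounds locate this change through the same quantity. A set of $m$ vectors can be guessed, well enough to linearize its score, with $O(m\log m)$ bits. It can also hold $\Omega(m\log m)$ bits of an orthogonal vectors instance.

\paragraph{Limitations:} The results are asymptotic. The constant in the exponent $O(m\log m)$ is large and grows as $(\rho_q,\rho_u)$ approaches the boundary of the tradeoff. We ran no experiments and make no claim about current ColBERT workloads. Above the threshold we give no faster algorithm; we show only that, for small constant $\eps$, the linear dependence on $N$ cannot be improved polynomially unless OVH fails. We do not settle the case $m=\Theta(\log N/\log\log N)$. A small gap also remains when the query and the sets have similar sizes. For $m=m_q$, search is sublinear when $m=o(\log N/\log\log N)$, while~\eqref{eq:hard} needs $m=\omega(\log N/\log\log\log N)$.

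\section{Conclusion}

We reduced vector set search to single-vector search by enumerating tangents of the score. For sets of size $o(\log N/\log\log N)$, this replaces the linear query time in DESSERT's main theorem by $N^{\rho}$ for any $\rho>1-9\Delta^2$, keeps the space near-linear, and removes the assumption on buckets. Under SETH, no such improvement is possible for sets of size $\omega(\log N/\log\log N)$ and general queries. It remains open to close the gap at $m=m_q$, and to find a practical way of choosing a few good tangents without trying them all.

\appendix
\section{Proofs of Main Results}\label{app:proofs}

\subsection{The Algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
(i) Let $\lambda\in\partial\sigma(\mat s)$. Monotonicity gives $\sigma(\mat s)\ge\sigma(\mat s-e_a)\ge\sigma(\mat s)-\lambda_a$, so $\lambda_a\ge0$. The Lipschitz condition gives $\sigma(\mat s)+1\ge\sigma(\mat s+\mat 1)\ge\sigma(\mat s)+\sum_a\lambda_a$, so $\sum_a\lambda_a\le1$. Hence
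\[
\sum_a\|u_a\|\le\frac1k\sum_{j,a}w_j\lambda_{ja}\le1.
\]
The bound $\Lambda_y\le G$ is the subgradient inequality, applied to each term of~\eqref{eq:tangent}.

(ii) Take $y_{at}=\sign\ip{g_t}{\bar x_a}$. Since $\sigma$ is $1$-Lipschitz and $\|\lambda_j\|_1\le1$,
\[
0\le G(S)-\Lambda_y(S)\le\frac2k\sum_{j=1}^k\|\bar{\mat s}_j(S)-\hat{\mat s}_j\|_\infty .
\]
The entry $\hat s_{ja}$ is the mean of $r$ independent copies of $Z=\sqrt{\pi/2}\,\sign(\ip g{\bar x_a})\ip g{\bar q_j}$. Splitting $\bar q_j$ into components parallel and orthogonal to $\bar x_a$ shows that $\E Z=\ip{\bar q_j}{\bar x_a}$. Let $Z'$ be an independent copy of $Z$ and let $\chi$ be an independent uniform sign. Then $\chi Z$ is Gaussian with mean $0$ and variance $\pi/2$. By Jensen's inequality, symmetry and Cauchy--Schwarz,
\[
\E e^{t(Z-\E Z)}\le\E e^{t\chi(Z-Z')}\le\E e^{2t\chi Z}=e^{\pi t^2}\qquad(t\in\R).
\]
So each coordinate of $\hat{\mat s}_j-\bar{\mat s}_j(S)$ is subgaussian with variance proxy $2\pi/r$. The usual bound on the maximum of $2m$ subgaussian variables gives
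\[
\E\|\bar{\mat s}_j(S)-\hat{\mat s}_j\|_\infty\le\sqrt{4\pi\ln(2m)/r}\le\eta/20.
\]
Thus $\E[G(S)-\Lambda_y(S)]\le\eta/10$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proxy}]
An admissible $\sigma$ maps $[0,1]^m$ into $[0,1]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/4$ the sample mean of $w_j\sigma(\mat s(q_j,S_i))$ is within $\eta$ of $F(Q,S_i)$ for every $i$.

Now fix the sample. For any $q$ and $x$, the inner product $\ip{\bar q}{\bar x}$ is the mean of $L$ independent signs, each with expectation $\Pr[f_t(q)=f_t(x)]=\simi(q,x)$. It is therefore within $\eta$ of $\simi(q,x)$ except with probability $2e^{-L\eta^2/2}$. For cosine similarity, the Johnson--Lindenstrauss lemma gives the same conclusion with probability of failure $O(e^{-\Omega(L\eta^2)})$. With our choice of $L$, all $Nmk$ relevant pairs are accurate with probability at least $1-\delta/4$. The first claim follows because $\sigma$ is $1$-Lipschitz, and the second because $\simi\ge0$.
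\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alloc}]
The number of allocations is $\binom{T+m-1}{m-1}\le(3(T+m)/m)^m\le(6+3/\eta)^m$. Set $n_a=\lfloor T\|u_a\|\rfloor+1$. These integers sum to at most $T+m$, and we increase $n_1$ until equality holds. Let $V'$ be the concatenation of the vectors $\sqrt{(T+m)/n_a}\,u_a$. Since $n_a\ge T\|u_a\|$,
\[
\|V'\|^2=\sum_a\frac{T+m}{n_a}\|u_a\|^2\le\frac{T+m}{T}\sum_a\|u_a\|\le1+\eta .
\]
So $V'/(1+\eta)$ has norm at most $1$. Append one coordinate to make it a unit vector $V$. The last coordinate of $X_{\mat n}(S)$ is zero and the weights cancel, which gives the identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
The counts follow from the algorithms and Lemma~\ref{lem:alloc}. For correctness, fix a map and a sample for which Lemma~\ref{lem:proxy} holds, and let $S^\star$ maximize $F(Q,\cdot)$. Consider one repetition. With probability at least $9/10$ some guess $y$ has $\Lambda_y(S^\star)\ge G(S^\star)-\eta$. Let $(\mat n,V)$ belong to the first such guess, and put $z(S)=\ip V{X_{\mat n}(S)}$. Then
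\[
\Lambda_y(S)=c_y+(1+\eta)z(S).
\]
We have $z(S_i)\le1/(1+\eta)<1$ for all $i$. Also $(1+\eta)z(S_i)$ is a combination of the numbers $\ip{\bar q_j}{\bar x_a}\ge-\eta$, with nonnegative coefficients that sum to at most $1$. Hence $z(S_i)\ge-\eta$.

We claim that with probability at least $2/3$, some $S\in\mathcal C$ has $z(S)\ge z(S^\star)-\eps_0-\eta$. If $z(S^\star)<\eps_0$, then $S_1$ qualifies. Otherwise let $\tau$ be the largest threshold in $\mathcal T$ that is at most $z(S^\star)$, so that $\tau\ge z(S^\star)-\eta$. The query $V$ is independent of the coins of the single-vector indexes. So $\mathcal I[e,\mat n,\tau]$ returns a set with $z(S)\ge\tau-\eps_0$ with probability at least $2/3$, which proves the claim.

For such a set, Lemma~\ref{lem:tangent}(i) gives
\[
G(S)\ge\Lambda_y(S)\ge\Lambda_y(S^\star)-(1+\eta)(\eps_0+\eta)\ge G(S^\star)-\eps_0-4\eta .
\]
The repetitions are independent, and each succeeds with probability at least $\frac9{10}\cdot\frac23>\frac12$. So all of them fail with probability at most $2^{-R}\le\delta/2$. If one succeeds, the output $\hat S$ has $G(\hat S)\ge G(S^\star)-\eps_0-4\eta$. Lemma~\ref{lem:proxy} then gives $F(Q,\hat S)\ge F(Q,S^\star)-\eps_0-8\eta$.
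\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:runtime}]
By continuity there is $\eps_0\in(0,\eps)$ with $\sqrt{\rho_q}+\eps_0\sqrt{\rho_u}\ge\sqrt{1-\eps_0^2}$. Put $\eta=(\eps-\eps_0)/8$ and $c^2=1/(1-\eps_0)$. Dividing the condition of Fact~\ref{fact:ann} by $c^2$ gives exactly this inequality.

Let $\tau\in\mathcal T$ and $r_0^2=2(1-\tau)$. Two unit vectors are within distance $r_0$ exactly when their inner product is at least $\tau$. If they are within distance $cr_0$, their inner product is at least
\[
1-\frac{1-\tau}{1-\eps_0}=\frac{\tau-\eps_0}{1-\eps_0}\ge\tau-\eps_0,
\]
because $\tau\ge\eps_0$. So Fact~\ref{fact:ann} provides a $(\tau,\eps_0)$-index in dimension $mL+1$, and Theorem~\ref{thm:correct} gives correctness.

We build $2^{O(m)}R$ such indexes. Hashing the query sample costs $O(kLd)$. Each of the $2^{mr}R$ guesses costs $\poly(m,k,L)$ for its tangent and for scoring its candidates, plus $|\mathcal T|=O(1)$ index calls. Since $k,L=O(\log(Nm/\delta))$ and $mr=O(m\log(2m))$, the stated bounds follow.
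\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
If $m\log m=o(\log N)$, both exponential factors in Theorem~\ref{thm:runtime} are $N^{o(1)}$. In the second case we may assume $m_q<m$. Replace each set by its $\binom m{m_q}=N^{o(1)}$ sublists of length $m_q$. A query uses at most $m_q$ vectors of a set, so the MaxSim score of a set is the largest score of its sublists. Apply the first case to this collection of $N^{1+o(1)}$ lists, and return the set from which the answer came.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dessert}]
Since $M\ge0$ and $\beta\le1\le\alpha$, condition~\eqref{eq:gap} gives $M(Q,S^\star)-M(Q,S_i)\ge3\Delta_0$ for every other set $S_i$. Choose $\eps<3\Delta_0$ and $\rho_q$ with $1-\eps^2<\rho_q<\rho$. Apply Corollary~\ref{cor:small} to the score $M$ with $\rho_u=0$. The only valid answer is $S^\star$.
\end{proof}

\subsection{The Lower Bound}

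We write $*$ for the coordinatewise product. Both lemmas use the codes $\cA\subseteq\cY$ of Fact~\ref{fact:codes}.

\begin{proof}[Proof of Lemma~\ref{lem:boxes}]
Let $J\ge10$ be a large constant, let $p\in(J,2J]$ be prime, and put $\FF=\FF_{p^2}$ and $h=\lceil(c\log n)/J\rceil$. Let $\ell$ be the largest length in Fact~\ref{fact:codes} for which $h'=\lceil\ell/8\rceil$ is at most $h$. The next length is $p\ell$, so $ph'>h$. Hence $\ell=\Theta(\log n)$, and $s=\lceil h/h'\rceil$ satisfies $s\le p$ and $s\ell\le8sh'\le16h$.

Since $\dim\cA\ge h'$, there are a set $I$ of $h'$ positions and a linear map $E:\FF^{h'}\to\cA$ with $E(v)|_I=v$. Pad $\mat a$ with zeros and cut it into pieces $\mat a_{e,t}\in\{0,1\}^{h'}$ for $e\le s$ and $t\le J$. Do the same for $\mat b$, and define
\[
P_e=\sum_{t=1}^JE(\mat a_{e,t})*E(\mat b_{e,t})\in\cY .
\]
At a position in $I$, the entry of $P_e$ counts at most $J<p$ common ones of $\mat a$ and $\mat b$. So $\mat a\cdot\mat b=0$ exactly when every $P_e$ vanishes on $I$.

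Let $\Sigma=\FF^{s\times J}$. The word of $\mat b$ has $i$th letter $(E(\mat b_{e,t})_i)_{e,t}$. The list of $\mat a$ has one box for each tuple $(Z_1,\dots,Z_s)\in\cY^s$ that vanishes on $I$, namely
\[
B_i=\Big\{v\in\Sigma:\ \sum_tE(\mat a_{e,t})_i\,v_{e,t}=(Z_e)_i\ \text{ for all } e\Big\}.
\]
The $i$th letter of the word lies in $B_i$ exactly when $(P_e)_i=(Z_e)_i$ for all $e$. If the tuple equals $(P_1,\dots,P_s)$, the word lies in the box. Otherwise some $P_e-Z_e$ is a nonzero word of $\cY$, and the word is far from the box. The tuple $(P_1,\dots,P_s)$ is on the list exactly when $\mat a\cdot\mat b=0$.

Finally, the list has at most $p^{2s\ell}\le(2J)^{32h}$ entries. This is at most $n^\theta$ if $J$ is large enough in terms of $c$ and $\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
Use Fact~\ref{fact:codes} with $p=11$ and $\FF=\FF_{121}$. Let $\ell'$ be the largest available length with $121^{\ell'}\le\sqrt U$. Then $121^{11\ell'}>\sqrt U$, so
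\[
U^{1/176}\le|\cA|\le|\cY|\le\sqrt U .
\]
Put $b=(\ln U)/400$, $n_0=\lceil U/(b|\cY|)\rceil$ and $H=n_0|\cY|$. For large $U$ we have $U/b\le H\le2U/b$.

\medskip\noindent\textbf{Points and lines.}
A point is a triple $(e,v,w)\in[n_0]\times\cA\times\cY$. A line is a triple $(e,\alpha,\beta)$ from the same set, and it contains the points $(e,v,\alpha*v+\beta)$ for $v\in\cA$. There are $H|\cA|$ points and $H|\cA|$ lines. Each line has $|\cA|$ points, and each point lies on $|\cA|$ lines.

Two distinct lines share at most one point. Indeed, if they share a point, they have the same label $e$ and different slopes $\alpha\ne\alpha'$. Two shared points would then give $(\alpha-\alpha')*(v-v')=0$ with $v\ne v'$. This is impossible, since each factor has at most $\ell'/4$ zeros.

\medskip\noindent\textbf{Vectors.}
Index the coordinates by $[n_0+1]\times[\ell']\times\FF^2$, so that $d\le U$ for large $U$. The point $(e,v,w)$ has ones at $(e,i,v_i,w_i)$ for $i\le\ell'$. The line $(e,\alpha,\beta)$ has ones at $(e,i,t,\alpha_it+\beta_i)$ for $i\le\ell'$ and $t\in\FF$. We also fix a dummy vector with $121\ell'$ ones, all under the unused label $n_0+1$.

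A point and a line with different labels have inner product $0$. With equal labels, their inner product is the number of zeros of $w-\alpha*v-\beta\in\cY$. So it is $\ell'$ if the point lies on the line, and at most $\ell'/2$ otherwise.

\medskip\noindent\textbf{The construction.}
Let the $\psi(u)$ be independent uniform points. Given $W$, let $f=U-|W|$. Call a line \emph{free} if it contains none of the points $\psi(u)$ with $u\notin W$. Each line is free with probability
\[
\nu=(1-1/H)^f\ge e^{-2U/H}\ge e^{-2b}=U^{-1/200}.
\]
Let $K=3/\zeta$ and $\mu=K/(\nu|\cA|)$. Since $1/176>1/200$, we have $\mu\le1$ for large $U$. Keep each free line independently with probability $\mu$. If more than $K^2H$ lines are kept, discard them all. The expected number kept is $KH$, so this happens with probability at most $1/K$.

Let $S(W)$ consist of the remaining lines and the dummy vector. It has size $O(U/\log U)$, and it is computable in time $\poly(U)$. Property (i) holds because only free lines are used.

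\medskip\noindent\textbf{Coverage.}
Fix $u\in W$ and condition on $\psi(u)$, which is independent of the points that determine freeness. Let $Y$ count the kept lines through $\psi(u)$, before any discarding. Then $\E Y=|\cA|\nu\mu=K$. Two distinct lines through $\psi(u)$ cover exactly $2|\cA|-1$ points. They are therefore both free with probability
\[
\Big(1-\frac2H+\frac1{H|\cA|}\Big)^f\le\nu^2\Big(1+\frac4{H|\cA|}\Big)^U\le\nu^2e^{4b/|\cA|}=\nu^2(1+o(1)).
\]
It follows that $\operatorname{Var}Y\le K+o(K^2)$. Chebyshev's inequality gives $\Pr[Y=0]\le2/K$ for large $U$. Adding the probability of discarding, (ii) fails with probability at most $3/K=\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the vectors of Lemma~\ref{lem:pack}, put $t=\ip{\psi(u)}x/\ell'\in[0,1]$. The cosine, angular and Jaccard similarities are
\[
\frac t{11},\qquad 1-\frac{\arccos(t/11)}\pi,\qquad \frac t{122-t}.
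\]
Each is a nonnegative, strictly increasing function of $t$. Let $v_1$ and $v_0$ be its values at $t=1$ and $t=1/2$. Set $\eps_\star=(v_1-v_0)/8$ and $\zeta=\eps_\star/(10v_1)$. For cosine similarity, $\eps_\star=1/176$.

Suppose that an index as in (a) exists, with build time $O((Nd)^C)$ for some $C\ge1$ and with $\gamma<1$. Put $\theta=\gamma/(4C)\le1/4$. We solve orthogonal vectors in dimension $c\log n$ in time $n^{2-\theta+o(1)}$ for every constant $c$. Since $\theta$ does not depend on $c$, this contradicts OVH. Let $N=\lceil n^{1/(2C)}\rceil$, and apply Lemma~\ref{lem:boxes} with $c$ and $\theta$. Constants below may depend on $c$ and $\theta$.

\medskip\noindent\textbf{Sets and queries.}
Let $k=\min(m_q,\ell)$. Split $[\ell]$ into $k$ blocks, each with at most $\lceil\ell/k\rceil\le2\ell/k$ positions. Identify the pairs (block, word on that block) with elements of $[U]$, where $U=k|\Sigma|^{\lceil\ell/k\rceil}\ge\ell$. Draw one map $\psi$ from Lemma~\ref{lem:pack}.

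For a box, let $W$ be the set of pairs whose word obeys the box at every position of the block. The box becomes the set $S(W)$. The word of $\mat b$ determines one pair for each block, and the images of these $k$ pairs under $\psi$ form the query $Q_{\mat b}$.

If the word is far from the box, at least $(\ell/2)/(2\ell/k)=k/4$ of its pairs lie outside $W$. By Lemma~\ref{lem:pack}(i),
\[
M(Q_{\mat b},S(W))\le v_1-\tfrac14(v_1-v_0)=v_1-2\eps_\star .
\]
If the word lies in the box, all its pairs lie in $W$. By Lemma~\ref{lem:pack}(ii) and Markov's inequality, with probability at least $9/10$ at most a $10\zeta$ fraction of them miss the value $v_1$. In that case
\[
M(Q_{\mat b},S(W))\ge(1-10\zeta)v_1=v_1-\eps_\star .
\]

\medskip\noindent\textbf{Sizes.}
Let $\Gamma=m\log_2m$ and $\Phi=m_q\log_2(1+\Gamma/m_q)$, so that $\Phi=\omega(\log N)$ by~\eqref{eq:hard}. From $\Phi=O(\Gamma)$ we get $\Gamma=\omega(\log N)$. From $\Phi=O(m_q\log N)$ we get $m_q\to\infty$. Hence $k\to\infty$ and $d\le U=N^{o(1)}$.

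We claim that $U=o(\Gamma)$. If $k=\ell$, then $U=O(\log N)$ and the claim holds. If $k=m_q<\ell$, put $\kappa=(\log N)/m_q$, which is $\Omega(1)$. Then
\[
U/m_q\le2^{O(\kappa)}\qquad\text{and}\qquad\Gamma/m_q=2^{\Phi/m_q}-1=2^{\omega(\kappa)},
\]
and the claim holds again. Now either $U\le\sqrt m$ or $\log U\ge\frac12\log m$, and in both cases $U/\log U=o(m)$. So for large $n$, every set $S(W)$ has at most $m$ vectors.

\medskip\noindent\textbf{Putting it together.}
For each integer $i$ with $0\le i\le\log_2n+2$, do the following. Retain each vector $\mat a$ of the first list independently with probability $2^{-i}$. Split the sets of the retained vectors into groups of $N$, padding the last group with sets that contain only the dummy vector. Index every group and query it with every $Q_{\mat b}$, stopping any call that exceeds the time bound. When a call returns a set that came from $\mat a$, test directly whether $\mat a\cdot\mat b=0$. This procedure never reports a false pair.

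Suppose that some $\mat b$ has $t\ge1$ orthogonal partners. For the $i$ with $1/4<t2^{-i}\le1/2$, exactly one partner is retained with probability $t2^{-i}(1-2^{-i})^{t-1}\ge1/8$. Then exactly one retained box contains the word of $\mat b$, and the word is far from all the others. Padding sets score at most $v_0\le v_1-2\eps_\star$. So with probability at least $9/10$, the set of that box leads its group by $\eps_\star$. The index then returns it with probability at least $2/3$. A constant number of independent runs raises the overall success probability to $2/3$.

For each $i$ there are at most $n^{1+\theta}$ sets, each constructed in time $n^{o(1)}$, and $O(n^{1+\theta}/N)$ groups. Building the indexes takes time
\[
n^{1+\theta+o(1)}N^{C-1}\le n^{3/2+\theta+o(1)}\le n^{2-\theta+o(1)}.
\]
The queries take time
\[
n\cdot n^{1+\theta+o(1)}N^{-\gamma}=n^{2-\theta+o(1)}.
\]
This proves (a).

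For (b), run the same reduction with $k=\ell$. Then $U=\Theta(\log N)$, and we may take $m=\Theta(\log N/\log\log N)$. So $m\log m=\Theta(\log N)$, and every factor $2^{o(m\log m)}$ is $N^{o(1)}$. The time bounds above are unchanged.
\end{proof}

\section{Background on Near-Neighbor Indexes and Algebraic Geometry Codes}\label{app:tools}

\begin{fact}[Andoni, Laarhoven, Razenshteyn and Waingarten~\cite{alrw}]\label{fact:ann}
Fix $c>1$ and $\rho_q,\rho_u\ge0$ with
\[
c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ge\sqrt{2c^2-1}.
\]
For any $r_0>0$ and any $N$ points in Euclidean space $\R^{d'}$, one can build in polynomial time a randomized data structure with space $N^{1+\rho_u+o(1)}+O(d'N)$ and query time $N^{\rho_q+o(1)}+d'N^{o(1)}$. For each fixed query that has a point within distance $r_0$, it returns a point within distance $cr_0$ with probability at least $2/3$.
\end{fact}

By stopping long runs and repeating a constant number of times, we may assume that these bounds hold for every call.

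\begin{fact}[Garcia and Stichtenoth~\cite{gs}; Shum et al.~\cite{shum}]\label{fact:codes}
Fix a prime $p\ge11$. For every length $\ell=p^j(p-1)$ with $j\ge1$, there are linear codes $\cA\subseteq\cY\subseteq\FF_{p^2}^{\ell}$, with bases computable in time $\poly(\ell)$, such that:
\begin{enumerate}
\item $\dim\cA\ge\ell/8$, and $v*v'\in\cY$ for all $v,v'\in\cA$;
\item a nonzero word of $\cA$ has at most $\ell/4$ zeros, and a nonzero word of $\cY$ has at most $\ell/2$ zeros.
\end{enumerate}
\end{fact}

These parameters come from the $j$th function field of the Garcia--Stichtenoth tower over $\FF_{p^2}$. It has genus $g\le p^j$, a rational place $P_\infty$, and at least $\ell$ further rational places. Let $\cA$ and $\cY$ be the evaluations, at $\ell$ of those places, of the functions whose only pole is at $P_\infty$, with order at most $\lfloor\ell/4\rfloor$ and $2\lfloor\ell/4\rfloor$ respectively. Pole orders add under multiplication, and a nonzero function has no more zeros than poles. The Riemann--Roch theorem gives $\dim\cA\ge\lfloor\ell/4\rfloor+1-g\ge\ell/4-\ell/10\ge\ell/8$. Generator matrices for these codes are computed in polynomial time in~\cite{shum}.

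\end{document}
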